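# Matchings Determine the Detection Boundary for Random Effects on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a random effect must be before it can be distinguished from an unspecified regression function. The covariates lie in any metric space and may differ arbitrarily between clusters. The regression function is Lipschitz, and the errors have unknown, unequal distributions with bounded variance. For every design with $N$ observations, we determine the minimax detection boundary to within a factor $\log N$. It is an explicit function of the edge lengths in greedy matchings between clusters, and it is attained by a graph-based test that is valid in finite samples. A second formula gives the boundary for fixed cluster effects to within constants, and the two boundaries can differ by a power of $N$. For random slopes and other classes of regression functions, we show that a convex program yields a nearly minimax test. For a high-dimensional linear model with coefficients in a Euclidean ball, this test is minimax to within constants.

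## 1. Introduction

Observations are often collected in groups, such as plots within blocks or patients within hospitals. A mixed model describes them through fixed effects, which depend on the covariates, and random effects, which are shared within a cluster. When the clusters also differ in their covariates, the two components are hard to separate, because a flexible regression function can reproduce differences between clusters.

This paper determines when they can be separated, and which similarity graph should be used to do so. The question comes from Chu and Bai (2025). Building on Friedman and Rafsky (1983), they test for random effects without fitting a model, by summing response ranks over the within-cluster edges of a graph on the covariates. Their test is calibrated by permuting cluster labels. The absence of a random effect does not justify this when the covariates are themselves clustered, as they appear to be in the sorghum data of that paper. They also leave open how dense the graph should be, and they note that the test has little power against random slopes alone.

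We condition on the design and assume only that similar covariates have similar fixed effects. The informative edges then turn out to be those *between* clusters. Our test estimates each random effect twice from such edges and multiplies the two estimates. Only the product of the two biases has to be small, so long edges are useful when short edges are available to pair with them. Our main result is that, on every design, no test of any kind improves on this one by more than a logarithmic factor.

Most theory for variance components assumes a linear mean. This includes the uniform inference of Ekvall and Bottai (2025), the leave-out methods of Kline et al. (2020), and the sparse high-dimensional results of Li et al. (2022) and Law and Ritov (2023). Nonparametric analysis of covariance (Hall and Hart, 1990; Dette and Neumeyer, 2001) treats a fixed number of groups with regular, overlapping designs. Conditional independence cannot be tested without restrictions (Shah and Peters, 2020). Minimax rates for that problem (Neykov et al., 2021) and for imprecise null hypotheses (Kania et al., 2025) describe the worst case in a model, not a given design. The closest results are those of Armstrong and Kolesár (2021) and Kallus (2020), who obtain optimal procedures for treatment effects under Lipschitz constraints on any design. Their target is a linear functional, to which the theory of Donoho (1994) applies; a variance component is not of this kind. Juditsky and Nemirovski (2016) construct quadratic tests by convex programming, without a general optimality guarantee. I know of no earlier design-by-design boundary for random effects with a nonparametric mean.

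### 1.1 Notation and assumptions

The indices $1,\dots,N$ are partitioned into clusters $C_1,\dots,C_I$ of sizes $n_s\ge1$, with $I\ge2$. The matrix $Z$ has the cluster indicators $z_s\in\mathbb R^N$ as its columns. The covariates $X_i$ are fixed, and $d_{ij}=d(X_i,X_j)$ for a known pseudometric $d$. We observe

$$Y=f+Zu+\varepsilon,\qquad f\in\mathcal F=\{f\in\mathbb R^N:\ |f_i-f_j|\le d_{ij}\text{ for all }i,j\}.\tag{1}$$

For example, $d(x,x')=A\|x-x'\|^\gamma$ with $\gamma\le 1$ gives a Hölder class in any dimension. The errors are independent of each other and of $u$. They have mean zero and variances at most a known $\sigma^2>0$, and are otherwise arbitrary.

We test $H_0:u=0$ against the alternative $H_1(\tau)$ that the $u_s$ are independent, with mean zero, variance $\tau^2$ and log-concave densities. Normal, uniform and logistic effects are included. Level and power always refer to the worst case over $f$ and over all admissible distributions. We write $\mathbf I$ for the identity matrix and $\preceq$ for the semidefinite order. The constants $c,C>0$ may change from line to line, and are universal unless a dependence is indicated.

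## 2. Inference for Random Effects on an Arbitrary Design

### 2.1 The Matching Graph

For each cluster $s$, build a matching $\mathcal M_s$ greedily. Repeatedly select the closest pair $(i,j)$ with $i\in C_s$ and $j\notin C_s$ among the observations not yet used in $\mathcal M_s$. We call $i$ the *tail* of this edge and $j$ its *head*. Denote the edge lengths by $\ell_{s1}\le\ell_{s2}\le\cdots$, and set

$$\nu_s(r)=\#\{k:\ell_{sk}\le r\},\qquad v_{sk}=\ell_{sk}^2+\frac{\sigma^2}{k},\qquad \ell_{\min}=\min_s\ell_{s1}.$$

Up to a constant, $v_{sk}$ bounds the null mean square of the average of $Y_i-Y_j$ over the first $k$ edges. The information that cluster $s$ carries about effects of size $t$ is measured by

$$h_s(t)=\max\Big\{\frac1{v_{sk}v_{sl}}:\ k<l,\ \ \ell_{sk}\ell_{sl}\le t^2\Big\},$$

with $h_s(t)=0$ if no pair qualifies. Define

$$\tau_0=\sigma+\ell_{\min},\qquad \tau_1=\min\Big\{t>0:\ t^4\sum_s h_s(t)\ge1\Big\},\qquad \tau_R=\min(\tau_0,\tau_1),\tag{2}$$

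where $\min\emptyset=\infty$. We will show that $\tau_R$ is the detection boundary.

### 2.2 New Test Statistic

Suppose that indices $k_s<l_s$ have been chosen for some of the clusters, and let $s$ range over those clusters. Put

$$w_s=\frac1{v_{sk_s}v_{sl_s}},\qquad W=\sum_sw_s,\qquad L=\max_s\ell_{sk_s}\ell_{sl_s}.$$

The graph is prepared in three steps, none of which uses $Y$.

1. **Mark.** The first $\lceil k_s/2\rceil$ edges of $\mathcal M_s$ are *short*. The following edges, up to the $l_s$-th, are *long*.

2. **Split.** Color each observation red or blue. Keep the long edges with two red ends and the short edges with two blue ends. Let $\pi_s$ and $\pi_s'$ be the fractions of long and short edges kept in $\mathcal M_s$. Choose the coloring so that $\sum_sw_s\pi_s\pi_s'\ge W/16$. This is the mean value under fair coin tosses, so the method of conditional expectations finds such a coloring.

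3. **Remove hubs.** For each $j$, list the kept edges with head $j$, over all clusters, as $(i_1,j),(i_2,j),\dots$ in order of increasing length. For $m\ge2$, replace $(i_m,j)$ by $(i_m,i_{m-1})$.

The tails $i_1,i_2,\dots$ in step 3 lie in distinct clusters and have the color of $j$. Each new edge therefore still leaves its cluster, keeps its color, and is at most twice as long as before. Afterwards, every observation is a tail at most once and a head at most twice.

Let $A_s$ be the sum of $Y_i-Y_j$ over the kept long edges of cluster $s$, divided by the number of long edges marked in step 1. Define $B_s$ in the same way from the short edges. The statistic is

$$T=T(Y)=\sum_sw_sA_sB_s .$$

**Lemma 2.1.** *For every $f\in\mathcal F$ and every admissible error distribution,*

$$|\mathbb E\,T(f+\varepsilon)|\le4LW,\qquad \operatorname{var}T(f+\varepsilon)\le240\,W .$$

*Under $H_1(\tau)$, we have $\mathbb E\,T(Zu)\ge\tau^2W/16$.*

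Appendix A.1 contains the proof. By Chebyshev's inequality, the rejection region

$$|T|>4LW+16\sqrt{W/\alpha}\tag{3}$$

has level $\alpha$. So does the *one-edge test*, which takes the closest between-cluster pair $(i,j)$ and rejects when $|Y_i-Y_j|>\ell_{\min}+\sigma\sqrt{2/\alpha}$.

The **matching test** is the one-edge test if $\tau_0\le\tau_1$. Otherwise it is (3), where $(k_s,l_s)$ attains $h_s(\tau_1)$ for each cluster with $h_s(\tau_1)>0$. The design thus determines the density of the graph, separately for each cluster, and the test can be computed in polynomial time.

## 3. Theoretical Results

Throughout this section, $\alpha,\beta,\delta\in(0,1)$ are arbitrary.

### 3.1 Detection Boundary

**Theorem 3.1.** *The following statements hold on every design.*

*(a) The matching test has level $\alpha$. Its power against $H_1(\tau)$ is at least $1-\beta$ whenever $\tau\ge C(\alpha,\beta)\,\tau_R$.*

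*(b) Suppose that $\tau\le c(\delta)\,\tau_R/\log N$. Then every level $\alpha$ test rejects with probability at most $\alpha+\delta$ for some $f\in\mathcal F$, with normal random effects and normal errors.*

The proof is in Appendix A.3. There is no condition on the dimension, the cluster sizes, the overlap between clusters or the degrees of a graph.

Some logarithmic factor is needed in (b). Take $N$ singleton clusters at mutual distance $1$, and let $\sigma=1/N$, so that $\tau_R\asymp1$. Under $H_0$, the range of $Y$ is at most $1+o_P(1)$. With normal effects, it is at least $\tau\sqrt{\log N}-2$ with probability tending to one. Hence $\log N$ cannot be replaced by $o(\sqrt{\log N})$.

### 3.2 Fixed Cluster Effects

Under $H_1(\tau)$, the function $f$ is fixed before $u$ is drawn. In a fixed-effects analysis, by contrast, $u$ is a parameter, and power is assessed against the worst $f$ for each value of $u$. To average this power over $u$, let $H_1^F(\tau)$ be the alternative $H_1(\tau)$ with $f$ allowed to be any measurable $\mathcal F$-valued function of $u$. Define

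$$\tau_2=\min\Big\{t>0:\ t^4\sum_s\nu_s(t)\big(\nu_s(t)-1\big)\ge\sigma^4\Big\},\qquad \tau_F=\min(\tau_0,\tau_2).$$

**Theorem 3.2.** *The following statements hold on every design.*

*(a) One of the level $\alpha$ tests of Section 2.2, selected from the design alone, has power at least $1-\beta$ against $H_1^F(\tau)$ whenever $\tau\ge C(\alpha,\beta)\,\tau_F$.*

*(b) If $\tau\le c(\delta)\,\tau_F$, every level $\alpha$ test has power at most $\alpha+\delta$ against $H_1^F(\tau)$.*

*Moreover, $\tau_R\le3\tau_F$.*

The proof is in Appendix A.4. For fixed effects, both edges of a pair must have length at most $t$. For random effects, it is enough that their geometric mean length is at most $t$. Section 4.1 shows that this can change the rate.

### 3.3 Random Slopes and Other Regression Classes

Now let $Z$ be any nonzero matrix, which allows random slopes and crossed effects. Under $H_1(\tau)$, let $u$ have a log-concave density, mean zero and covariance $\tau^2\mathbf I$. Replace the Lipschitz class by

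$$\mathcal F=\{\Phi x:\ x^\top P_mx\le1\text{ for }m=1,\dots,M\},$$

where $\Phi$ and $P_m\succeq0$ are given matrices. The class in (1) has this form with $M\le N^2$. Linear models with coefficients in a Euclidean ball, and balls in reproducing kernel Hilbert spaces, have $M=1$.

Let $\mathcal S$ be the set of matrices $\Phi\Lambda\Phi^\top+V$, where $\Lambda\succeq0$ satisfies $\operatorname{tr}(P_m\Lambda)\le1$ for all $m$, and $V$ is diagonal with $0\preceq V\preceq\sigma^2\mathbf I$. For symmetric $Q$, define

$$R(Q)=\sup_{S\in\mathcal S}|\operatorname{tr}(QS)|+\sigma\sup_{S\in\mathcal S}\sqrt{\operatorname{tr}(QSQ)},\qquad \tau_*^2=\inf\{R(Q):\operatorname{tr}(QZZ^\top)=1\}.$$

This is a convex program. Since $R$ is lower semicontinuous and $R(Q)\ge\sigma^2\|Q\|_F$, a minimizer $Q_*$ exists when $\tau_*<\infty$.

**Theorem 3.3.** *(a) If $\tau_*<\infty$, the test that rejects when $|Y^\top Q_*Y|>4\tau_*^2/\alpha$ has level $\alpha$. Its power is at least $1-\beta$ whenever $\tau\ge C(\alpha,\beta)\,\tau_*$.*

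*(b) If $\tau\le c(\delta)\,\tau_*/\sqrt{\log(2M)}$, every level $\alpha$ test has power at most $\alpha+\delta$, even for normal random effects and normal errors.*

The proof is in Appendix A.5. Taking $M=1$ gives a test that is minimax to within constants for every design matrix, however many covariates it has, and without sparsity. For the class in (1), the theorem narrows the gap to $\sqrt{\log N}$, but gives no explicit formula.

## 4. Example Designs

### 4.1 One Check per Block

In an augmented design, a common check variety is grown in each block, alongside varieties found in no other block (Federer, 1956). As an idealization, let each cluster have $n\ge2$ observations. One of them is at a covariate value common to all clusters, and the other $n-1$ are at a value specific to the cluster. Suppose that any two distinct values are at distance $\sigma/\sqrt n$, and that $I>2n$.

Then $\ell_{s1}=0$ and $\ell_{sk}=\sigma/\sqrt n$ for $2\le k\le n$. For $t<\sigma/\sqrt n$, we have $\nu_s(t)=1$ and $h_s(t)=n/(2\sigma^4)$. Therefore

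$$\tau_R=\sigma(2/N)^{1/4},\qquad \tau_F=\sigma/\sqrt n .$$

With $n$ fixed, random block effects are detectable at the rate $N^{-1/4}$. Fixed block effects of a small constant size remain undetectable however many blocks are observed.

### 4.2 Overlapping Clusters

Let $\sigma=1$, and let all clusters have size $n\ge2$. Suppose that the covariates have intrinsic dimension $q$ in the following sense. There are independent $\xi_i\in[0,1]^q$, with densities between $a$ and $1/a$ that may depend on the cluster, such that

$$a\|\xi_i-\xi_j\|^\gamma\le d_{ij}\le a^{-1}\|\xi_i-\xi_j\|^\gamma$$

for some $a,\gamma\in(0,1]$. Put

$$t_N=\max\big\{(Nn)^{-1/4},\ (N^3n)^{-\gamma/(4\gamma+2q)}\big\}.$$

**Corollary 4.1.** *There are $c,C>0$, depending only on $(a,q,\gamma,\delta)$, such that for all large $N$, with probability at least $1-\delta$ over the design,*

$$c\,t_N\le\tau_F\le C\,t_N,\qquad c\,t_N(\log N)^{-1/4}\le\tau_R\le C\,t_N .$$

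The proof is in Appendix A.6. The rate $(Nn)^{-1/4}$ is that of analysis of variance with $f$ known. If $n\asymp N^b$, then $t_N$ has this order exactly when $q\le4\gamma/(1+b)$. Many small clusters thus tolerate twice the dimension that a few large clusters do.

### 4.3 No Close Pairs

On every design, $\ell_{\min}\le\tau_R\le\ell_{\min}+\sigma$. When all pairwise distances are nearly equal, as they are for isotropic high-dimensional covariates, no valid test detects effects much smaller than $\ell_{\min}/\log N$. Power against smaller effects must then come from a further assumption, such as exchangeable labels or a smaller class in Theorem 3.3.

## 5. Conclusion

The edge lengths of between-cluster matchings determine which random effects can be detected when the regression function is only known to be Lipschitz. They also specify a graph that detects those effects, and they show when randomness of the effects makes the problem easier.

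The results have limitations. The worst-case gap between $\tau_R$ and the true boundary for normal effects is located only between the orders $\sqrt{\log N}$ and $\log N$. The distance $d$ and the bound $\sigma$ must be supplied. The critical values are conservative, and their numerical performance has not been studied here.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Write $A_s=a_s^\top Y$ and $B_s=b_s^\top Y$. The vectors $a_s$ are supported on red observations and the vectors $b_s$ on blue ones. At least $l_s/2$ edges of cluster $s$ are marked long, and at least $k_s/2$ are marked short. Each edge has two ends, and each observation meets at most three edges. The Cauchy–Schwarz inequality therefore gives, for all real $x_s$,

$$\Big\|\sum_sx_sa_s\Big\|^2\le12\sum_s\frac{x_s^2}{l_s},\qquad \Big\|\sum_sx_sb_s\Big\|^2\le12\sum_s\frac{x_s^2}{k_s}.\tag{4}$$

Also $|a_s^\top f|\le2\ell_{sl_s}$ and $|b_s^\top f|\le2\ell_{sk_s}$. Red and blue errors are independent, so $\mathbb E\,T(f+\varepsilon)=\sum_sw_s(a_s^\top f)(b_s^\top f)$. This is at most $4LW$ in absolute value.

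The centered statistic is a sum of three uncorrelated terms. By (4), the term that is linear in the blue errors has variance at most

$$48\sum_sw_s^2\,\ell_{sl_s}^2\frac{\sigma^2}{k_s}\le48\sum_sw_s^2v_{sl_s}v_{sk_s}=48W,$$

and the same bound holds for the red errors. By (4) again, the matrices with columns $\sqrt{l_s}\,a_s$ and $\sqrt{k_s}\,b_s$ have operator norms at most $\sqrt{12}$. The bilinear term thus has variance at most

$$\sigma^4\Big\|\sum_sw_sa_sb_s^\top\Big\|_F^2\le144\sum_s\frac{w_s^2\sigma^4}{k_sl_s}\le144W.$$

Finally, the vectors $Z^\top a_s$ and $Z^\top b_s$ have $s$-th entries $\pi_s$ and $\pi_s'$, and all their other entries are nonpositive. Hence $\mathbb E\,T(Zu)\ge\tau^2\sum_sw_s\pi_s\pi_s'\ge\tau^2W/16$. ∎

### A.2 Auxiliary Results

We use two published facts. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). If $u$ has a log-concave density in any dimension and $P$ is a nonzero polynomial of degree at most two, then

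$$\mathbb P(|P(u)|\le x)\le C\sqrt{x/\mathbb E|P(u)|}\qquad(x>0)\tag{5}$$

(Carbery and Wright, 2001, Theorem 8).

**Lemma A.1.** *Let $\Gamma_0$ and $\Gamma_1$ be covariance matrices such that $\mathcal N(0,\Gamma_0)$ and $\mathcal N(0,\Gamma_1)$ each give $\mathcal F$ probability at least $1-\delta/4$. Let $V_0$ and $V_1$ be diagonal, with entries in $[\sigma^2/2,\sigma^2]$. Put $\Sigma_0=\Gamma_0+V_0$ and $\Sigma_1=\Gamma_1+V_1+\tau^2ZZ^\top$. If*

$$\Delta:=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F\le\delta/2,$$

*then every level $\alpha$ test rejects with probability at most $\alpha+\delta$ for some $f\in\mathcal F$, when $u\sim\mathcal N(0,\tau^2\mathbf I)$ and $\varepsilon\sim\mathcal N(0,V_1)$.*

*Proof.* Under $\mathcal N(0,\Sigma_0)$, the test rejects with probability at most $\alpha+\delta/4$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma_1)$ from $\mathcal N(0,\Sigma_0)$ is at most $\Delta^2/2$. By Pinsker's inequality, the rejection probability under $\mathcal N(0,\Sigma_1)$ is at most $\alpha+\delta/2$. This is an average over $f\sim\mathcal N(0,\Gamma_1)$, so the infimum over $f\in\mathcal F$ is at most $\alpha+3\delta/4$. ∎

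Let $m_s(r)$ be the size of a *maximum* matching between $C_s$ and its complement that uses only edges of length at most $r$.

**Lemma A.2.** *We have $m_s(r)\le2\nu_s(r)$. If $m_s(r)\ge2$, then $\nu_s(3r)\ge2$.*

*Proof.* The greedy edges of length at most $r$ form a maximal matching, which gives the first claim. For the second, take two disjoint edges of length at most $r$, and let $(i,j)$ be the first greedy edge. If one of the two avoids $(i,j)$, then $\ell_{s2}\le r$. Otherwise they are $(i,j')$ and $(i',j)$. Then $(i',j')$ avoids $(i,j)$ and has length at most $3r$. ∎

The next lemma approximates all the cluster indicators at once. Its proof adapts the uncrossing argument for isolating cuts (Dahlhaus et al., 1994).

**Lemma A.3.** *For every $r>0$, there are $g_1,\dots,g_I\in[0,1]^N$ with disjoint supports such that $|g_s(i)-g_s(j)|\le2d_{ij}/r$, and such that $g_s$ differs from $z_s$ in at most $m_s(r)$ coordinates.*

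*Proof.* For $E\subseteq C_s$, let $\partial E$ be the set of observations outside $C_s$ within distance $r$ of $E$. By König's theorem, a maximum matching and a minimum vertex cover of a bipartite graph have equal size. Thus the minimum of $|C_s\setminus E|+|\partial E|$ equals $m_s(r)$. Let $E_s$ be a minimizer of smallest cardinality.

We claim that $d(E_s,E_t)>r$ for $s\ne t$. If not, the sets

$$F=\{i\in E_s:d(i,E_t)\le r\},\qquad F'=\{j\in E_t:d(j,E_s)\le r\}$$

are both nonempty. Removing $F$ from $E_s$ removes all of $F'$ from $\partial E_s$, so the objective increases by at most $|F|-|F'|$. By the choice of $E_s$, the increase is strictly positive, and so $|F|>|F'|$. Symmetry gives $|F'|>|F|$, a contradiction.

Now take $g_s(i)=(1-2d(i,E_s)/r)_+$, with $g_s=0$ if $E_s$ is empty. These functions have disjoint supports, and $g_s=z_s$ outside $(C_s\setminus E_s)\cup\partial E_s$. ∎

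### A.3 Proof of Theorem 3.1

**Part (a).** Suppose that the closest between-cluster pair $(i,j)$ joins clusters $s$ and $t$. Whatever $f$ is, the one-edge test accepts only if

$$|u_s-u_t+\varepsilon_i-\varepsilon_j|\le2\ell_{\min}+\sigma\sqrt{2/\alpha}.$$

The density of $u_s-u_t$ is log-concave, and hence at most $1/\tau$. The acceptance probability is therefore at most $C(\alpha)\tau_0/\tau$. This settles the case $\tau_0\le\tau_1$.

In the other case, $L\le\tau_1^2$ and $\sqrt W\le\tau_1^2W$, so the critical value in (3) is at most $C(\alpha)\tau_1^2W$. By Lemma 2.1, with probability at least $1-\beta/2$ we have $|T(f+\varepsilon)|\le C(\beta)\tau_1^2W$. On this event, if $\tau/\tau_1$ is large enough,

$$\mathbb E[T(Y)\mid\varepsilon]=T(f+\varepsilon)+\mathbb E\,T(Zu)\ge\tau^2W/32 .$$

Given $\varepsilon$, the statistic is a quadratic polynomial in $u$. By (5), the conditional acceptance probability is at most $C(\alpha)\tau_1/\tau$. This is at most $\beta/2$ when $\tau\ge C(\alpha,\beta)\tau_1$.

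**Part (b).** Rescale so that $\sigma=1$. If $\tau_R>2$, then $\tau_R\le2\ell_{\min}$. For normal $u$,

$$\mathbb P(Zu\notin\mathcal F)\le N^2e^{-\ell_{\min}^2/(4\tau^2)}.$$

Lemma A.1 then applies with $\Gamma_0=\tau^2ZZ^\top$, $\Gamma_1=0$ and $V_0=V_1=\mathbf I/2$.

Assume from now on that $\tau_R\le2$, and put $\lambda=\min(\tau_1,1)/10\ge\tau_R/20$. Since $h_s\le n_s^2$, we have $\tau_1\ge N^{-1/2}$. Let $J$ be the least integer with $2^J\lambda\ge N$, so that $1\le J\le C\log N$. Set

$$r_j=2^j\lambda\quad(|j|\le J),\qquad D=10J,\qquad \kappa^{-2}=108\,D\log(4N^2/\delta).$$

Then $r_J\ge N$, $r_{-J}\le1/N$ and $\kappa\ge c(\delta)/\log N$. It suffices to treat $\tau\le\eta\kappa\lambda$ for a small constant $\eta=\eta(\delta)\le1/2$.

*Step 1: decomposing the indicators.* Let $g_{sj}$ be the functions from Lemma A.3 at radius $r_j$. Let $j_s$ be the largest $j\in[-J,J]$ with $m_s(r_j)\le1$. If there is no such $j$, call the cluster *crowded* and put $j_s=-J$. Write $z_s$ as the sum of the pieces in the table, discarding any that are zero. Each piece $\psi$ has a scale $\rho(\psi)$ and, except for the top piece, an index $k(\psi)$.

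| Piece | $\psi$ | $\rho(\psi)$ | $k(\psi)$ |
|---|---|---|---|
| bottom, not crowded | $z_s-g_{sj_s}$ | $\ell_{s1}$ | $1$ |
| bottom, crowded | $z_s-g_{s,-J}$ | $0$ | $\nu_s(3r_{-J})$ |
| middle, $j_s\le j<J$ | $g_{sj}-g_{s,j+1}$ | $r_j$ | $\nu_s(6r_j)$ |
| top | $g_{sJ}$ | $r_J$ | none |

The pieces have three properties.

(i) Their entries lie in $[-1,1]$, and $\rho(\psi)|\psi(i)-\psi(i')|\le3d_{ii'}$. Only the first row needs comment. There, $\ell_{s1}|z_s(i)-z_s(i')|\le d_{ii'}$, and $\psi\ne0$ forces $\ell_{s1}\le r_{j_s}$.

(ii) Each observation lies in the supports of at most $D$ pieces. At most $2J+2$ of these come from its own cluster. For each $j$, the observation lies in the support of at most one $g_{sj}$, and that function appears in at most two pieces. Other clusters thus contribute at most $2(2J+1)$ pieces.

(iii) For every piece other than a top piece,

$$|\operatorname{supp}\psi|\le4k(\psi),\qquad v_{s,k(\psi)}\le36\big(\rho(\psi)^2+1/k(\psi)\big).$$

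In the first row of the table, the support is a single point. In the next two rows, $k(\psi)\ge2$. These claims follow from Lemmas A.2 and A.3. For a crowded bottom piece we also use $\ell_{s,k(\psi)}\le3r_{-J}\le3/N$.

*Step 2: the priors.* We have $ZZ^\top=\sum\psi\psi'^\top$, summed over ordered pairs of pieces from the same cluster. Divide these pairs into three types:

- A pair is *absorbed* if $\rho(\psi)\rho(\psi')\ge\lambda^2$.
- A pair is *diagonal* if it is not absorbed and both entries are the bottom piece of a cluster that is not crowded.
- Every other pair is *residual*.

Put

$$\Gamma=\kappa^2\sum_\psi\rho(\psi)^2\psi\psi^\top,\qquad \Xi=\tau^2\sum_{\text{absorbed}}\psi\psi'^\top .$$

In terms of the vectors $\kappa\rho(\psi)\psi$, the matrix $\Xi$ has symmetric coefficients $\tau^2/(\kappa^2\rho(\psi)\rho(\psi'))$, each at most $\eta^2$. Within a cluster, the scales are distinct terms of a dyadic sequence, apart from the bottom one. Every row sum is therefore at most $3\eta^2\le1$, and so $-\Gamma\preceq\Xi\preceq\Gamma$. Define

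$$\Gamma_0=2\Gamma+\Xi,\qquad\Gamma_1=2\Gamma,\qquad V_0=\tfrac12\mathbf I+\tau^2\sum_{\text{diagonal}}\psi\psi^\top,\qquad V_1=\tfrac12\mathbf I .$$

The matrix $V_0$ is diagonal by (iii), with entries at most $\frac12+\tau^2D\le1$. Under either prior, (i) and (ii) give $\operatorname{var}(f_i-f_{i'})\le54\kappa^2Dd_{ii'}^2$. Hence

$$\mathbb P(f\notin\mathcal F)\le N^2e^{-1/(108\kappa^2D)}=\delta/4 .$$

In the notation of Lemma A.1, $\Sigma_1-\Sigma_0=\tau^2\sum_{\text{residual}}\psi\psi'^\top$.

*Step 3: reduction to a sum over pairs.* Let

$$\omega(\psi)=\kappa^2\rho(\psi)^2+\frac1{2D|\operatorname{supp}\psi|}.$$

The matrix $\psi\psi^\top/|\operatorname{supp}\psi|$ is dominated by the coordinate projection onto $\operatorname{supp}\psi$. By (ii), it follows that $\sum_\psi\omega(\psi)\psi\psi^\top\preceq\Gamma+\frac12\mathbf I\preceq\Sigma_0$. The matrix with columns $\sqrt{\omega(\psi)}\,\Sigma_0^{-1/2}\psi$ therefore has operator norm at most one. Consequently,

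$$\Delta^2\le\tau^4\sum_{\text{residual}}\frac1{\omega(\psi)\omega(\psi')}.\tag{6}$$

By (ii), $\sum_\psi1/\omega(\psi)\le2D^2N$. The pairs that contain a top piece thus contribute at most

$$2\tau^4(\kappa r_J)^{-2}\cdot2D^2N\le4\eta^4\kappa^2D^2\le C\eta^4.$$

*Step 4: the remaining pairs.* Fix a cluster $s$. To each of its pieces other than the top one, we assign an index $k'(\psi)\le k(\psi)$ and a number $\theta(\psi)$ such that

$$1/\omega(\psi)\le\theta(\psi)/v_{s,k'(\psi)}.$$

By (iii), and since $\kappa^2\le1/(8D)$, the following choices work.

- For the bottom piece, take $k'=k(\psi)$ and $\theta=36\kappa^{-2}$.
- For a middle piece with $k(\psi)r_j^2<1$, take $k'=k(\psi)$ and $\theta=296D$. Here $v_{sk'}\le37/k'$ and $1/\omega\le8Dk'$.
- Among the other middle pieces, let $\psi^*$ be the one with the smallest level $j^*$. For each of these pieces, take $k'=k(\psi^*)$ and $\theta=37\kappa^{-2}4^{j^*-j}$. Here $v_{sk'}\le37r_{j^*}^2$ and $1/\omega\le\kappa^{-2}r_j^{-2}$.

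Summing over the pieces of the cluster gives $\sum_\psi\theta(\psi)\le C(\kappa^{-2}+JD)\le C\kappa^{-2}$.

Consider a residual pair with no top piece, and let $k\le l$ be its two indices $k'$. The pair is not diagonal, so $l\ge2$. We also have $\ell_{sk}\ell_{sl}\le36\lambda^2$. Indeed, if neither piece is a crowded bottom piece, then $\ell_{s,k(\psi)}\le6\rho(\psi)$ for both, and the pair is not absorbed. Otherwise the product is at most $3r_{-J}\cdot6r_{J-1}=9\lambda^2$.

It follows that $1/(v_{sk}v_{sl})\le2h_s(6\lambda)$. When $k=l$, this uses the pair $(k-1,k)$ and the inequality $v_{s,k-1}\le2v_{sk}$. Because $6\lambda<\tau_1$, these pairs contribute to (6) at most

$$C\tau^4\kappa^{-4}\sum_sh_s(6\lambda)\le C\eta^4\lambda^4(6\lambda)^{-4}\le C\eta^4 .$$

Thus $\Delta^2\le C\eta^4$. For small $\eta$, Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.2

Rescale so that $\sigma=1$.

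**Part (a).** Note that $\tau_2\ge\ell_{\min}$. If $\tau_2\ge1$, it follows that $\tau_R\le\tau_0\le2\tau_F$. We then use the one-edge test, whose analysis in Appendix A.3 allows $f$ to depend on $u$.

Otherwise, put $t=\tau_2=\tau_F<1$. For each cluster with $\nu_s(t)\ge2$, take

$$l_s=\min\{\nu_s(t),\lceil t^{-2}\rceil\},\qquad k_s=l_s-1 .$$

Then $L\le t^2$, $l_s\le2t^{-2}$ and $k_sl_s/9\le w_s\le k_sl_s$. If $l_s=\nu_s(t)$ for all these clusters, then $t^4\sum_sk_sl_s\ge1$. If not, a single cluster already gives $t^4k_sl_s\ge1/2$. In either case $t^4W\ge1/18$. Since $w_s\le h_s(t)$, this proves $\tau_1\le3t$, and so $\tau_R\le3\tau_F$. It also shows that the critical value in (3) is at most $C(\alpha)t^2W$.

Let $\tau\ge t$. The difference $T(Y)-T(Zu)$ is the sum of three terms, which we bound using $\mathbb E(a_s^\top Zu)^2\le2\tau^2$ and $\mathbb E(b_s^\top Zu)^2\le2\tau^2$.

- The term $T(f+\varepsilon)$ has mean absolute value at most $Ct^2W$, by Lemma 2.1 applied conditionally on $u$.
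- The cross term between $Zu$ and $f$ has mean absolute value at most $C\tau tW$, because $|a_s^\top f|$ and $|b_s^\top f|$ are at most $2t$.
- By (4), the cross term between $Zu$ and $\varepsilon$ has second moment at most $48\tau^2\sum_sw_s^2/k_s\le96\tau^2W/t^2\le C\tau^2t^2W^2$.

By Markov's inequality, $|T(Y)-T(Zu)|\le C(\beta)\tau tW$ with probability at least $1-\beta/2$. Now apply (5) to $T(Zu)$, whose mean is at least $\tau^2W/16$. The acceptance probability is at most $\beta/2+C(\alpha,\beta)\sqrt{t/\tau}$, which proves (a).

**Part (b).** Let $r=\tau_F/4$ and $\tau\le\eta r$, with $\eta\le1/7$. Take $u_s$ uniform on $[-\sqrt3\tau,\sqrt3\tau]$ and $\varepsilon\sim\mathcal N(0,\mathbf I/2)$. With $g_s$ from Lemma A.3, put $f=-\sum_su_sg_s$. The supports of the $g_s$ are disjoint, so $|f_i-f_j|\le4\sqrt3\tau d_{ij}/r\le d_{ij}$. We observe

$$Y=\sum_su_se_s+\varepsilon,\qquad e_s=z_s-g_s .$$

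If $\ell_{\min}\ge1$, then $r<\ell_{\min}$, every $e_s$ vanishes, and $Y$ has a null distribution. Otherwise $r\le1/2$. Each observation lies in the supports of at most two of the $e_s$. A cluster with $m_s(r)\le1$ affects at most one coordinate. Hence $\varepsilon+\sum_{m_s(r)\le1}u_se_s$ has independent centered coordinates with variances at most $\frac12+2\tau^2\le1$, and it is an admissible error vector under $H_0$.

Adding an independent vector cannot increase total variation. It therefore suffices to compare $\varepsilon$ with $\varepsilon+\sum_{m_s(r)\ge2}u_se_s$. Let $G$ be the Gram matrix of the $e_s$ in this last sum. The absolute sum of its row $s$ is at most $2m_s(r)$. By Lemma A.2 and the inequality $3r<\tau_2$,

$$\|G\|_F^2\le4\sum_{m_s(r)\ge2}m_s(r)^2\le32\sum_s\nu_s(3r)\big(\nu_s(3r)-1\big)\le r^{-4}.$$

Let $u'$ be an independent copy of $u$. The chi-squared divergence between the two laws satisfies $1+\chi^2=\mathbb E\,e^{2u^\top Gu'}$. Since $\mathbb E\,e^{xu_s}\le e^{\tau^2x^2/2}$, we obtain an upper bound by replacing $u$, and then $u'$, with normal vectors. This gives

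$$1+\chi^2\le\det(\mathbf I-4\tau^4G^2)^{-1/2}\le(1-4\eta^4)^{-1/2}.$$

For small $\eta$, the total variation distance is at most $\delta$. ∎

### A.5 Proof of Theorem 3.3

**Part (a).** Write $Q=Q_*$ and $R(Q)=R_1+R_2$, the two terms in its definition. The set $\mathcal S$ contains $ff^\top$ for every $f\in\mathcal F$, and every diagonal matrix with entries in $[0,\sigma^2]$. Therefore

$$|f^\top Qf|\le R_1,\qquad\sigma^2\sum_i|Q_{ii}|\le2R_1,\qquad\sigma\|Qf\|\le R_2,\qquad\sigma^2\|Q\|_F\le R_2 .$$

Separate the diagonal and off-diagonal parts of $\varepsilon^\top Q\varepsilon$. Then $T_0=(f+\varepsilon)^\top Q(f+\varepsilon)$ satisfies

$$\mathbb E|T_0|\le3R_1+(2+\sqrt2)R_2\le4\tau_*^2.$$

Markov's inequality gives the level. Under the alternative, $\mathbb E[Y^\top QY\mid\varepsilon]=T_0+\tau^2$, and the power bound follows from (5) as in Appendix A.3.

**Part (b).** We obtain Gaussian priors from the dual program, an idea used for linear estimation by Juditsky and Nemirovski (2018). Let $\tau^2\le\eta\tau_*^2$ with $\eta\le1/4$. Then $\tau^2\operatorname{tr}(QZZ^\top)\le\eta R(Q)$ for every symmetric $Q$. For $S_0,S_1,S\in\mathcal S$, define

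$$\Xi=\tau^2ZZ^\top+\eta S_1-\eta S_0,\qquad \Psi=\operatorname{tr}(Q\Xi)-\eta\sigma\sqrt{\operatorname{tr}(QSQ)}.$$

Since $0\in\mathcal S$, the infimum of $\Psi$ over $(S_0,S_1,S)$ is at most zero for each $Q$.

The function $\Psi$ is continuous, concave in $Q$, and convex in $(S_0,S_1,S)$. For such a function on a product of convex sets, one of which is compact, the supremum and infimum commute (Sion, 1958). Apply this with $Q$ in the Frobenius unit ball, and use homogeneity in $Q$. We obtain $S_0,S_1,S$ such that, for all symmetric $Q$,

$$\operatorname{tr}(Q\Xi)\le\eta\sigma\sqrt{\operatorname{tr}(QSQ)}+\eta\sigma^2\|Q\|_F .\tag{7}$$

Put $\Sigma_0=\eta(S_0+S)+\sigma^2\mathbf I/2$ and $\Sigma_1=\Sigma_0+\Xi$. For $Q=\Sigma_0^{-1}\Xi\Sigma_0^{-1}$, we have

$$\Delta^2=\operatorname{tr}(Q\Xi)=\operatorname{tr}(Q\Sigma_0Q\Sigma_0).$$

The matrix $\Sigma_0$ dominates both $\eta S$ and $\sigma^2\mathbf I/2$. Hence $\eta\sigma^2\operatorname{tr}(QSQ)\le2\Delta^2$ and $\sigma^4\|Q\|_F^2\le4\Delta^2$. Substitution in (7) gives $\Delta\le\sqrt{2\eta}+2\eta$.

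The matrices $\Sigma_0$ and $\Sigma_1$ have the form required in Lemma A.1. Their error variances lie between $\sigma^2/2$ and $(\frac12+2\eta)\sigma^2$. Each prior is the law of $\Phi x$ for a centered normal vector $x$ with $\mathbb E\,x^\top P_mx\le2\eta$ for all $m$. For such a vector, $\mathbb E\exp\{x^\top P_mx/(8\eta)\}\le\sqrt2$, and so

$$\mathbb P(\Phi x\notin\mathcal F)\le\sqrt2\,Me^{-1/(8\eta)}.$$

Taking $\eta=c(\delta)/\log(2M)$ completes the proof. ∎

### A.6 Proof of Corollary 4.1

Constants in this proof may depend on $(a,q,\gamma)$. Let $\zeta(t)=\min(1,Nt^{q/\gamma})$, so that $t_N^4Nn\,\zeta(t_N)^2=1$.

*Lower bounds.* The number $\nu_s(t)(\nu_s(t)-1)$ is at most $n^2$. It is also at most the number of ordered pairs of disjoint edges that leave $C_s$ and have lengths at most $t$. Since $\mathbb P(d_{ij}\le t)\le Ct^{q/\gamma}$,

$$\mathbb E\sum_s\nu_s(t)(\nu_s(t)-1)\le CNn\,\zeta(t)^2.$$

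Similarly, if $(k,l)$ attains $h_s(t)$, then $h_s(t)\le kl\le2k(l-1)$. This is at most twice the number of ordered pairs of disjoint edges leaving $C_s$ whose lengths have product at most $t^2$. For four distinct indices and $t\le1$, independence gives $\mathbb P(d_{ij}d_{i'j'}\le t^2)\le Ct^{2q/\gamma}\log(e/t)$. Together with $h_s\le n^2$, this yields

$$\mathbb E\sum_sh_s(t)\le CNn\,\zeta(t)^2\log(e/t).$$

Apply Markov's inequality at $t=ct_N$ and at $t=ct_N(\log N)^{-1/4}$, respectively. As $\tau_0\ge1$, both lower bounds follow.

*Upper bounds.* By Theorem 3.2, it suffices to bound $\tau_2$. Write $\zeta=\zeta(t_N)$. Partition $[0,1]^q$ into equal cubes, between $N/\zeta$ and $CN/\zeta$ in number. Two observations in the same cube are within distance $Ct_N$.

Reveal the observations in the last $\lceil I/2\rceil$ clusters one at a time. While fewer than half of the cubes are occupied, each observation lands in a new cube with probability at least $a/2$. So, with probability tending to one, these clusters occupy at least $c_1N$ cubes, where $c_1=a/8$. Condition on such an outcome.

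For each remaining cluster, let $N_s$ be the number of these cubes that it visits. Then $m_s(Ct_N)\ge N_s$, and the $N_s$ are conditionally independent. The same sequential argument shows that $N_s$ stochastically dominates $\min(U_s,c_1N/2)$, where $U_s\sim\mathrm{Bin}(n,c_2\zeta)$ for a constant $c_2>0$. By Lemma A.2 and the bound $U_s\le N$, for large $N$ the sum

$$\sum_s\nu_s(3Ct_N)\big(\nu_s(3Ct_N)-1\big)$$

stochastically dominates $c\sum_{s\le I/2}U_s(U_s-1)$, with the $U_s$ independent.

The latter sum has mean of order $In^2\zeta^2=t_N^{-4}\to\infty$, and variance at most $CI(n^2\zeta^2+n^3\zeta^3)$. Since $In\zeta\ge t_N^{-2}\to\infty$, Chebyshev's inequality shows that it exceeds $ct_N^{-4}$ with probability tending to one. On that event, $\tau_2\le Ct_N$. ∎
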